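# Convergence and Speed of Partially Greedy Algorithms with Locally Optimal Atoms

Claude

*Autonomous unpublished manuscript*

A partially greedy algorithm only asks each atom to be as good as the best atom of a complete sub-dictionary. Gribonval showed that such an algorithm may diverge, and asked why its Gaussian chirp version is nevertheless faster than Gabor matching pursuit in practice. We obtain both convergence and a gain in speed from a refinement of the selected atom. In $L^2(\mathbb R)$, every partially greedy algorithm converges if time-frequency shifts of size at most a fixed $\delta>0$ cannot improve its atoms by more than a fixed factor. When the sub-dictionary is the Gabor dictionary, nonincreasing radii $\delta_m$ guarantee convergence if and only if $\sum\delta_m/\sqrt m=\infty$. With the same sub-dictionary, chirps at which the correlation is stationary give the error $\mathcal O(m^{-1/2})$ whenever $xf,f'\in L^2$. Finally, consider $\sum_jA_je^{i\lambda\psi_j}$, with separated instantaneous frequencies and nonvanishing chirp rates. Ridge pursuit with scales at most $\lambda^{-1/3}$, refined by ascent and re-centering, reaches any fixed accuracy in $\mathcal O(\lambda^{1/3})$ steps as $\lambda\to\infty$. Gabor matching pursuit needs at least a multiple of $\lambda^{1/2}$ steps to halve the error.

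*Key Words:* nonlinear approximation; greedy algorithms; Gaussian chirps; ridge pursuit; rate of convergence.

## 1. INTRODUCTION

Let $\mathscr D$ be a set of unit vectors, or *atoms*, in a complex Hilbert space $\mathscr H$. Starting from $R_1=f$, a matching pursuit [11] selects atoms $g_m\in\mathscr D$ and sets

$$R_{m+1}=R_m-\alpha_mg_m,\qquad \alpha_m=\langle R_m,g_m\rangle. \tag{1}$$

Whatever the selection,

$$\|R_{m+1}\|^2=\|R_m\|^2-|\alpha_m|^2. \tag{2}$$

Convergence is well understood when $|\alpha_m|\ge t_m\sup_{g\in\mathscr D}|\langle R_m,g\rangle|$. After the work of Jones [7] and of Livshits and Temlyakov [9], the admissible sequences $\{t_m\}$ were characterized by Temlyakov [16], and in closed form by Novikov [12]. This condition refers to the whole dictionary, which may be too large to search. Gribonval [2] therefore considered *partially greedy* sequences, for which one only requires

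$$|\alpha_m|\ge\sup_{g\in\mathscr D^*}|\langle R_m,g\rangle|, \tag{3}$$

where $\mathscr D^*\subset\mathscr D$ has dense span. His motivation was the dictionary $\mathscr C\subset L^2(\mathbb R)$ of Gaussian chirps

$$g_{s,u,\xi,q}(x)=\pi^{-1/4}s^{-1/2}\exp\Big(-\frac{(x-u)^2}{2s^2}+i\xi(x-u)+\frac{iq}2(x-u)^2\Big), \tag{4}$$

with $s>0$ and $u,\xi,q\in\mathbb R$. It contains the multiscale Gabor dictionary $\mathscr G$, given by $q=0$. His *ridge pursuit* [3] finds the best Gabor atom, keeps its center $(u,\xi)$, and then optimizes $s$ and $q$.

It is proved in [2] that (3) does not imply convergence. That paper closes by asking what accounts for the good behavior observed with chirps, in particular for the gain in speed over Gabor matching pursuit, and whether it comes from the dictionaries or from the selection rule. Jacques and De Vleeschouwer [5] later analyzed gradient ascent from the best atom of a sufficiently dense sub-dictionary. They assume $\sup_{\mathscr D}|\langle R,g\rangle|\ge c\|R\|$, which fails for chirps on $L^2(\mathbb R)$. The recent bounds of [6] for locally optimized atoms are conditional on the realized values of $t_m$. Both analyses compare the selected atom with the best atom of $\mathscr D$.

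We give a positive theory that makes no such comparison. Its principle is that a locally optimal atom cannot spread the residual much in time and frequency. We prove the following.

- If no time-frequency shift of size at most $\delta$ improves $g_m$ by more than a fixed factor, then (3) implies convergence, for all $f\in L^2(\mathbb R)$, all $\mathscr D$ and all $\mathscr D^*$. For $\mathscr D^*=\mathscr G$ and nonincreasing radii $\delta_m$, the exact condition is $\sum\delta_m/\sqrt m=\infty$.
- If $\mathscr D^*=\mathscr G$ and the atoms are stationary points of the correlation on $\mathscr C$, then $\|R_{m+1}\|^2\le4\|xf\|\,\|f'\|/m$. If they are also optimal among all their shifts, there is a bound of the same order that is unchanged when $f$ is multiplied by $e^{i\lambda x^2}$.
- On the frequency-modulated signals of the abstract, a refined ridge pursuit with largest scale $\lambda^{-1/3}$ needs $\mathcal O(\lambda^{1/3})$ steps, against at least $c\lambda^{1/2}$ in $\mathscr G$. If the $\psi_j'''$ do not vanish, no selection rule in $\mathscr C$ achieves a smaller order.

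The exponents $1/2$ and $1/3$ are those of piecewise linear and piecewise quadratic approximation of a phase, an idea that underlies chirplet methods such as [1]. What we prove is that a partially greedy rule attains the second one.

Section 2 contains the convergence theorems, and Section 3 the counter-example that makes the criterion sharp. Section 4 treats stationary chirps and Section 5 the refined ridge pursuit. Lower bounds and comments are given in Section 6.

## 2. LOCALLY OPTIMAL SEQUENCES

*Notations.* Inner products are linear in the first argument, and the Fourier transform is unitary. We write $X$ for multiplication by $x$ and $P=-i\,d/dx$. For $z=(u,\xi)$, let

$$W(z)f(x)=e^{i\xi(x-u/2)}f(x-u).$$

Thus $W(z)=e^{i(\xi X-uP)}$ and $W(z)^*=W(-z)$. We put $\rho(f)=\sup_{g\in\mathscr G}|\langle f,g\rangle|$. The positive constants $c,C$ may change from line to line, and $a\asymp b$ means $ca\le b\le Ca$. We use the standard properties of the short-time Fourier transform [4] and van der Corput's estimates [15, Chap. VIII].

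For $0<t\le1$ and $0<\delta\le\infty$, call an atom $g$ *$(t,\delta)$-optimal* for $R$ if

$$|\langle R,g\rangle|\ge t\sup_{|z|\le\delta}|\langle R,W(z)g\rangle|. \tag{5}$$

Replacing any atom by its best shift makes it $(1,\infty)$-optimal and preserves (3). This *re-centering* takes one short-time Fourier transform.

We begin in an arbitrary Hilbert space.

**THEOREM 2.1.** *Let $\mathscr U$ be a set of unitary operators, closed under adjoints. Suppose that the closure of its convex hull in the weak operator topology contains compact operators $A_n$ tending weakly to the identity. If a partially greedy sequence satisfies*

$$|\alpha_m|\ge t\sup_{U\in\mathscr U}|\langle R_m,Ug_m\rangle|$$

*with a fixed $t>0$, then $\|R_m\|\to0$.*

*In particular, in $L^2(\mathbb R)$ every partially greedy sequence with $(t,\delta)$-optimal atoms converges to zero.*

*Proof.* Expanding $\langle UR_{m+1},R_{m+1}\rangle$ by (1), and using the hypothesis for $U$ and $U^*$, we get

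$$|\langle UR_{m+1},R_{m+1}\rangle-\langle UR_m,R_m\rangle|\le(1+2/t)|\alpha_m|^2,\qquad U\in\mathscr U. \tag{6}$$

The same inequality follows for each $A_n$. By (2), $\alpha_m\to0$, so (3) gives $R_m\to0$ weakly. Compactness then gives $\langle A_nR_m,R_m\rangle\to0$ as $m\to\infty$. Summing (6) over $m\ge k$ and then letting $n\to\infty$, we obtain

$$\|R_k\|^2\le(1+2/t)\sum_{m\ge k}|\alpha_m|^2,$$

which tends to zero.

For the last assertion take $\mathscr U=\{W(z):|z|\le\delta\}$ and $A_n=\int\chi_n(z)W(z)\,dz$, where the $\chi_n$ are smooth probability densities with supports shrinking to $0$. These operators have Schwartz kernels, so they are compact. ∎

Over the Gabor dictionary the radius may shrink, and we can say exactly how fast.

**THEOREM 2.2.** *Let $0<t\le1$ and $\infty>\delta_1\ge\delta_2\ge\cdots>0$. The following are equivalent.*

(i) *For every $\mathscr D\supset\mathscr D^*=\mathscr G$, every partially greedy sequence in which $g_m$ is $(t,\delta_m)$-optimal for $R_m$ converges to zero.*

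(ii) $\sum_m\delta_m/\sqrt m=\infty$.

*Proof that* (ii) *implies* (i). By Theorem 2.1 we may assume $\delta_m\to0$. We first replace the radii by the tails of a series, as in the theory of absolute convergence of orthogonal expansions [14]. Let $d_k=\delta_{2^{k+1}}$ and

$$b_m=2^{-k/2}(d_k^2-d_{k+1}^2)^{1/2}\quad(2^k\le m<2^{k+1}),\qquad \tilde\delta_m^2=\sum_{j\ge m}b_j^2.$$

Then $0<\tilde\delta_m\le\delta_m$. Summation by parts and Cauchy condensation give

$$\sum_mb_m\ge\sum_k2^{k/2}(d_k-d_{k+1})\ge(1-2^{-1/2})\sum_k2^{k/2}d_k=\infty. \tag{7}$$

Let $\Phi(x)=c\int_{|x|}^\infty y^{-3}\sin^4(y/4)\,dy$, normalized by $\Phi(0)=1$. This function is integrable and decreases on $[0,\infty)$, with $-\Phi'(x)\ge cx$ on $[0,1]$. Since $\Phi'$ has exponential type $1$, the continuous function $\hat\Phi$ is supported in $[-1,1]$. Put $d\mu_m=(|R_m(x)|^2+|\hat R_m(x)|^2)\,dx$. Integrating (6) along the two axes of the disk $|z|\le\delta_m$ gives

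$$\Big|\int\Phi(\delta x)\,d(\mu_{m+1}-\mu_m)\Big|\le C|\alpha_m|^2,\qquad0\le\delta\le\delta_m. \tag{8}$$

We use this twice. First, the bounded sequence $V_m=\int\Phi(\tilde\delta_mx)\,d\mu_m$ satisfies

$$V_{m+1}-V_m\ge-C|\alpha_m|^2+\int\big[\Phi(\tilde\delta_{m+1}x)-\Phi(\tilde\delta_mx)\big]\,d\mu_m.$$

The integrand is nonnegative, and is at least $cb_m^2x^2$ when $\tilde\delta_m|x|\le1$. Therefore

$$\sum_mb_m^2M_m<\infty,\qquad M_m:=1+\int_{\tilde\delta_m|x|\le1}x^2\,d\mu_m. \tag{9}$$

Second, for $n<m$,

$$\int(1-\Phi(\tilde\delta_mx))\,d\mu_m\le\int(1-\Phi(\tilde\delta_mx))\,d\mu_n+C\sum_{j\ge n}|\alpha_j|^2.$$

Letting $m\to\infty$ and then $n\to\infty$ shows that $\mu_m\{\tilde\delta_m|x|>1\}\to0$.

Suppose that $\|R_m\|^2\to e>0$, and let $g=g_{1,0,0,0}$. The spectrogram $(2\pi)^{-1}|\langle R_m,W(z)g\rangle|^2$ has mass $\|R_m\|^2$, and its marginals are $|R_m|^2*g^2$ and $|\hat R_m|^2*g^2$. By Chebyshev's inequality its mass outside $[-2r,2r]^2$ is at most

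$$(M_m+\|R_1\|^2)/r^2+\mu_m\{\tilde\delta_m|x|>1\}.$$

With $r^2=CM_m$, this is less than $e/2$ for large $m$. Hence $|\alpha_m|^2\ge\rho(R_m)^2\ge c/M_m$, and $\sum1/M_m<\infty$. Together with (9) and the Cauchy–Schwarz inequality, this contradicts (7). ∎

The converse is Proposition 3.1.

## 3. A COUNTER-EXAMPLE FOR SMALL RADII

As in [2, 9], the residual will turn slowly towards vectors that are poorly correlated with $\mathscr D^*$. Here these vectors must also have small spread $N(f):=(\|Xf\|^2+\|Pf\|^2)^{1/2}$.

**LEMMA 3.1.** *Fix an integer $a\ge4$. For every integer $n\ge1$ there is an even unit vector $E$, supported in $a\mathbb Z+[-1,1]$, with $N(E)\le Cn$ and $\rho(E)\le C/n$. The constant depends only on $a$.*

*Proof.* The Rudin–Shapiro signs satisfy $|\sum_{j\in I}\varepsilon_je^{ij\theta}|\le C|I|^{1/2}$ for every interval $I$ of positive integers and every $\theta$. This is the bound of [13] for dyadic intervals, and any interval is a disjoint union of dyadic ones with at most two of each length.

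For a Schwartz function $\chi$ and nonzero reals $a,b$ with $ab\in2\pi\mathbb Z$, set

$$F(x)=\sum_{j,l=1}^n\varepsilon_j\varepsilon_le^{iblx}\chi(x-aj).$$

With $G=g_{s,0,0,0}$ we have

$$|\langle F,g_{s,u,\xi,0}\rangle|\le\sum_l\Big|\int\chi(y)H(y)e^{i(bl-\xi)y}dy\Big|,\qquad H(y)=\sum_j\varepsilon_je^{-i\xi aj}G(y+aj-u).$$

Let $s\ge1$. Cut the range of $j$ into intervals of $\lceil s\rceil$ terms and sum by parts on each. The partial sums of $\varepsilon_je^{-i\xi aj}$ are $\mathcal O(s^{1/2})$. The suprema and variations of $G$, $G'$ and $G''$ over these intervals add up to $\mathcal O(s^{-1/2})$. So $H,H',H''$ are bounded uniformly in $n,s,u,\xi$. The $l$th integral is thus $\mathcal O((1+|bl-\xi|)^{-2})$, and the sum is bounded.

The function $\hat F$ has the same form as $F$, with $(\hat\chi,b,-a)$ in place of $(\chi,a,b)$, and the Fourier transform inverts the scale of a Gabor atom. This covers $s\le1$, and proves $\rho(F)\le C$.

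Now take $b=2\pi$, and $\chi$ smooth, supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. Parseval's identity gives $\|F\|\ge n$ and $N(F)\le Cn^2$. Since $F$ vanishes for $x\le0$, it suffices to normalize $F(x)+F(-x)$. ∎

We shall also use the bound

$$\rho(f)^2\le2\sqrt\pi\,\|f\|_\infty\|\hat f\|_\infty, \tag{10}$$

which holds because $\|g\|_1\|\hat g\|_1=2\sqrt\pi$ for every $g\in\mathscr G$.

**PROPOSITION 3.1.** *Let $\delta_m>0$ be nonincreasing, with $\sum\delta_m/\sqrt m<\infty$. For some $\mathscr D\supset\mathscr D^*=\mathscr G$ there is a partially greedy sequence with $(1,\delta_m)$-optimal atoms such that $\inf_m\|R_m\|>0$.*

*Proof.* Let $d_k=\max_{0\le j\le k}2^{j-k}\delta_{2^j}$ and $\nu_k=2^{-k/2}d_k$. Then

$$d_k\ge\delta_{2^k},\qquad d_k/2\le d_{k+1}\le d_k,\qquad\sum_k2^k\nu_k<\infty.$$

Fix an integer $a>2\delta_1+4$, and $k_0\ge1$ with $ad_{k_0}\le1/8$. For $m\ge2^{k_0}$, the letter $k$ denotes the integer with $2^k\le m<2^{k+1}$. For smaller $m$ we put $k=k_0$.

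*The persistent part.* For $k\ge k_0$ take $E_k$ from Lemma 3.1 with $n=\lceil\nu_k^{-1/2}\rceil$, and adjust the phases so that $\langle E_k,E_{k+1}\rangle\ge0$. Let $v_m$, $2^k\le m\le2^{k+1}$, be equally spaced points on the great-circle arc from $E_k$ to $E_{k+1}$. Let $v_m=E_{k_0}$ for $m<2^{k_0}$. Define

$$U_1=v_1,\qquad U_{m+1}=\langle U_m,v_{m+1}\rangle v_{m+1},\qquad V_m=U_m-U_{m+1}.$$

The angles between successive $v_m$ are at most $2^{-k}\pi/2$, hence square summable. Thus $\inf\|U_m\|>0$.

The vectors $U_m$ and $2^kV_m$ are combinations of $E_k$ and $E_{k+1}$ with bounded coefficients. Therefore

$$\rho(U_m)\le C\nu_k^{1/2},\qquad N(U_m)N(V_m)\le C2^{-k}/\nu_k=C\nu_k/d_k^2.$$

Both vectors are even, so $\langle U_m,W(z)V_m\rangle$ is even in $z$. Since $\langle U_m,V_m\rangle=\|V_m\|^2$, it follows that

$$\langle U_m,W(z)V_m\rangle=\|V_m\|^2-\tfrac12\langle U_m-W(z)U_m,\,V_m-W(z)V_m\rangle.$$

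Using $\|f-W(z)f\|\le|z|N(f)$, we get

$$|\langle U_m,W(z)V_m\rangle|\le\|V_m\|^2+C\nu_k|z|^2/d_k^2. \tag{11}$$

*The correcting part.* Let $h_m=\chi(x-x_m)e^{iq_mx^2}$, where $\chi$ is a smooth unit vector supported in $[-1,1]$ and $x_m\in a\mathbb Z+a/2$. Choose $p\in a\mathbb N$ with $1/8\le pd_k\le1/4$, and set

$$w_m=\tfrac12\big[h_m+W(p,0)h_m+W(2p,p)h_m+W(3p,p)h_m\big].$$

Choose the $x_m$ so that all these bumps, for all $m$, have distinct centers. Their supports are then more than $\delta_1$ apart from each other and from the supports of the $E_k$. In particular the $w_m$ are orthonormal.

Since $\|\hat h_m\|_\infty\le Cq_m^{-1/2}$, (10) lets us take $q_m$ so large that $\rho(w_m)\le2^{-m-1}$. For $z=(u,\xi)$ with $|z|\le d_k$, the commutation relations give

$$|\langle w_m,W(z)w_m\rangle|\le\Big|\cos\frac{p\xi}2\cos\frac{p(2\xi-u)}2\Big|\le1-c|z|^2/d_k^2. \tag{12}$$

*The sequence.* Let $\sigma_m=(A\nu_k)^{1/2}$, with $A$ a large constant. This sequence is nonincreasing and square summable. Define

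$$R_m=U_m+\sum_{j\ge m}\sigma_jw_j.$$

The difference $R_m-R_{m+1}=V_m+\sigma_mw_m$ is orthogonal to $R_{m+1}$. So (1) holds with $g_m$ its normalization and $\alpha_m^2=\|V_m\|^2+\sigma_m^2$. Take $\mathscr D=\mathscr G\cup\{g_m\}$. For $A$ large,

$$\rho(R_m)\le C\nu_k^{1/2}+\sigma_m/2\le\alpha_m,$$

which is (3). For $|z|\le\delta_m$, the separation of the supports gives

$$\alpha_m\langle R_m,W(z)g_m\rangle=\langle U_m,W(z)V_m\rangle+\sigma_m^2\langle w_m,W(z)w_m\rangle.$$

If $m\ge2^{k_0}$ and $A$ is large, this has modulus at most $\alpha_m^2$ by (11) and (12). If $m<2^{k_0}$ the same is true because $V_m=0$. Thus $g_m$ is $(1,\delta_m)$-optimal. Finally $\|R_m\|\ge\|U_m\|$. ∎

## 4. STATIONARY CHIRPS

For chirps, even infinitesimal optimality is useful. Call $g\in\mathscr C$ *stationary* for $R$ if the four partial derivatives of

$$\Psi(s,u,\xi,q)=|\langle R,g_{s,u,\xi,q}\rangle|^2$$

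vanish at $g$. Every local maximum is stationary, however small its value. Once a chirp is fixed, we write $y=(x-u)/s$.

**LEMMA 4.1.** *Let $\alpha=\langle R,g\rangle\ne0$ and $R'=R-\alpha g$. If $\partial_u\Psi=\partial_\xi\Psi=\partial_q\Psi=0$ at $g$, then*

$$\langle R',g\rangle=\langle R',yg\rangle=0,\qquad\bar\alpha\langle R',y^2g\rangle=\tfrac s2\,\partial_s\Psi. \tag{13}$$

*Proof.* Since $\|g\|=1$, each derivative satisfies $\partial\Psi=2\operatorname{Re}\bar\alpha\langle R',\partial g\rangle$. Modulo multiples of $g$,

$$\partial_\xi g=isyg,\quad\partial_ug=(s^{-1}-iqs)yg,\quad\partial_qg=\tfrac i2s^2y^2g,\quad\partial_sg=s^{-1}y^2g.$$

The first two make the imaginary and real parts of $\bar\alpha\langle R',yg\rangle$ vanish. The last two give the imaginary and real parts of $\bar\alpha\langle R',y^2g\rangle$. ∎

So after a stationary step, the residual is orthogonal to $g$ times any quadratic polynomial. The same tangent space is responsible for the conservation laws of variational Gaussian wave packets [10].

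Fix any point $(u_0,\xi_0)$. If $Xf,Pf\in L^2$, let $\Sigma(f)$ be the matrix of the real quadratic form

$$(a,b)\mapsto\|a(X-u_0)f+b(P-\xi_0)f\|^2.$$

The Robertson–Schrödinger uncertainty inequality reads $\|f\|^2\le2\sqrt{\det\Sigma(f)}$.

**THEOREM 4.1.** *Let $R_1=f$ with $f,Xf,Pf\in L^2(\mathbb R)$, and let each $g_m\in\mathscr C$ be stationary for $R_m$.*

(a) *If* (3) *holds with $\mathscr D^*=\mathscr G$, then*

$$\|R_{m+1}\|^2\le\frac{4\,\|(X-u_0)f\|\,\|(P-\xi_0)f\|}m.$$

(b) *If each $g_m$ is $(t,\infty)$-optimal, then, with or without* (3),

$$\|R_{m+1}\|^2\le\frac{5\sqrt{\det\Sigma(f)}}{t^2m}.$$

*Proof.* Let $Y=a(X-u_0)+b(P-\xi_0)$. The function $Y^2g_m$ is a quadratic polynomial times $g_m$. So $\bar\alpha_m\langle YR_{m+1},Yg_m\rangle=0$ by Lemma 4.1, that is,

$$\Sigma(R_m)=\Sigma(R_{m+1})+|\alpha_m|^2\Sigma(g_m). \tag{14}$$

In particular $\Sigma(R_m)\le\Sigma(f)$. Write $e_m=\|R_m\|^2$, which we may assume positive.

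Let $g=g_{s,0,0,q}$. Its time-frequency covariance matrix is

$$G=\frac12\begin{pmatrix}s^2&qs^2\\qs^2&s^{-2}+q^2s^2\end{pmatrix},\qquad\det G=\frac14.$$

The spectrogram $(2\pi)^{-1}|\langle R_m,W(z)g\rangle|^2$ is the convolution of the Wigner distributions of $R_m$ and $g$. It has mass $e_m$, and its second moments about $(u_0,\xi_0)$ are $\Sigma(R_m)+e_mG$.

A planar density of mass $e$, bounded by $M/2\pi$, has a moment matrix of determinant at least $(e^2/2M)^2$. To see this, make the matrix scalar by an area-preserving linear map, and compare with the uniform density $M/2\pi$ on a disk. Consequently

$$\sup_z|\langle R_m,W(z)g\rangle|^2\ge\frac{e_m^2}{2\sqrt{\det(\Sigma(f)+e_mG)}}. \tag{15}$$

Note also that $|\alpha_k|^2/e_k^2\le1/e_{k+1}-1/e_k$ by (2), so that

$$\sum_{k\le m}|\alpha_k|^2/e_k^2\le1/e_{m+1}. \tag{16}$$

(a) Let $A=\|(X-u_0)f\|$ and $B=\|(P-\xi_0)f\|$, and take $q=0$, $s^2=A/B$. Since $e_m\le2AB$, the diagonal entries of $\Sigma(f)+e_mG$ are at most $2A^2$ and $2B^2$. By (3) and (15), $|\alpha_m|^2\ge e_m^2/(4AB)$. Now use (16).

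(b) Let $\Delta=\sqrt{\det\Sigma(f)}$, let $G_k$ be the covariance matrix of $g_k$, and put $\tau_k=\Delta\operatorname{tr}(\Sigma(f)^{-1}G_k)$. Since $G_k\le\Sigma(g_k)$, (14) gives $\sum_k|\alpha_k|^2\tau_k\le2\Delta$. Since $e_k\le2\Delta$,

$$\det(\Sigma(f)+e_kG_k)=\Delta^2+\Delta e_k\tau_k+e_k^2/4\le\Delta(2\Delta+e_k\tau_k)\le\tfrac14(3\Delta+e_k\tau_k)^2.$$

Thus (5) and (15) give

$$t^2\le3\Delta|\alpha_k|^2/e_k^2+|\alpha_k|^2\tau_k/e_k.$$

Summing over $k\le m$ and using (16), we find $t^2m\le5\Delta/e_{m+1}$. ∎

## 5. THE SPEED OF REFINED RIDGE PURSUIT

Let $\mathscr C_S$ and $\mathscr G_S$ consist of the atoms with $s\le S$. Stationarity in $\mathscr C_S$ is defined as before, except that at $s=S$ we ask $\partial_s\Psi\ge0$ in place of $\partial_s\Psi=0$. Fix $0<t\le1$. A step of *refined ridge pursuit* with largest scale $S$ has three parts.

1. Find a best atom $g_{s^*,u^*,\xi^*,0}$ for $R_m$ in $\mathscr G_S$.
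2. Compute $\varrho(R_m)=\max_{s\le S,\;q}|\langle R_m,g_{s,u^*,\xi^*,q}\rangle|$.
3. Take any stationary, $(t,\infty)$-optimal $g_m\in\mathscr C_S$ with $|\alpha_m|\ge\varrho(R_m)$.

Parts 1 and 2 are ridge pursuit with exact searches. The maxima exist because the atoms tend weakly to zero as their parameters leave the compact subsets of $(0,S]\times\mathbb R^3$. For part 3, one can ascend from the ridge atom to a stationary point, re-center if (5) fails, and repeat. When $t<1$ there are at most $\log(\|R_m\|/\varrho(R_m))/\log(1/t)$ re-centerings.

Let $I$ be a compact interval. Consider a finite sum

$$f_\lambda=\sum_jA_je^{i\lambda\psi_j}, \tag{17}$$

where $A_j\in C^1(\mathbb R)$ is supported in $I$ and $\psi_j\in C^3(\mathbb R)$ is real. We assume that, at every point of $I$,

$$\psi_j''\ne0,\qquad\psi_j'\ne\psi_k'\quad(j\ne k).$$

**THEOREM 5.1.** *There is a constant $C$, and for each $0<\varepsilon\le1$ a number $\Gamma_\varepsilon$, both depending on $t$ and on the $A_j,\psi_j$, with the following property. If $\lambda S^3\le1$ and $\lambda S^2\ge\Gamma_\varepsilon$, then every refined ridge pursuit of $f_\lambda$ with largest scale $S$ satisfies*

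$$\|R_m\|\le\varepsilon\qquad\text{for all }m\ge C\varepsilon^{-4}S^{-1}.$$

*In particular, for $S=\lambda^{-1/3}$ and $\lambda$ large, $C\varepsilon^{-4}\lambda^{1/3}$ steps suffice.*

The danger is that the residual develops narrow peaks, which attract the Gabor search but carry little energy. We exclude them by a version of (14) that is local in time and follows the curved instantaneous frequencies.

*Rescaling.* Multiply the $\psi_j$ by a smooth cutoff equal to $1$ near $I$, and replace $f_\lambda(x)$ by $f_\lambda(Sx)$. Put

$$T=1/S,\qquad\Gamma=\lambda S^2\le T,\qquad a_j(x)=A_j(Sx),\qquad\phi_j(x)=\lambda\psi_j(Sx).$$

The largest scale is now $1$, and squared norms are multiplied by $T$. For $\Gamma\ge1$, the functions $a_j$, $a_j'$ and $\phi_j'''$ are uniformly bounded. Let $d(x)=\operatorname{dist}(x,TI)$. For a small $c_0>0$, on $\Omega=\{d\le c_0T\}$ we have

$$|\phi_j''|\asymp\Gamma,\qquad|\phi_j'-\phi_k'|\ge cT\Gamma\ge c\Gamma^2\quad(j\ne k). \tag{18}$$

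In this section, constants depend only on $t$ and the $A_j,\psi_j$.

Let $\phi$ be one of the phases, and $g=g_{s,u,\xi,q}\in\mathscr C_1$. We measure their mismatch by

$$\eta=\xi-\phi'(u),\qquad\beta=i/s+(q-\phi''(u))s,\qquad\Lambda=(\eta^2+|\beta|^2)^{1/2}\ge1/s\ge1.$$

Taylor's formula gives

$$ge^{-i\phi}=e^{-i\phi(u)}\pi^{-1/4}s^{-1/2}e^{-y^2/2+i\Theta(y)+i\theta(y)},\qquad\Theta=\eta sy+\tfrac12(q-\phi''(u))s^2y^2, \tag{19}$$

with $|\theta^{(n)}(y)|\le Cs^3|y|^{3-n}$ for $0\le n\le3$. For $L=P-\phi'$ this implies

$$Lg=(\ell+r)g,\qquad\ell=\eta+\beta y,\qquad r=\theta'/s. \tag{20}$$

For a $C^1$ function $h(y)$, put $[h]=\sup_ye^{-|y|}(|h(y)|+|h'(y)|)$. For an amplitude $b\in H^1(\mathbb R)$, define the local energy

$$\mathcal E_x(b)=\int w(v-x)\big(|b'(v)|^2+K|b(v)|^2\big)\,dv,\qquad w(v)=1/\cosh\gamma v.$$

The parameters $0<\gamma\le1/2$ and $K\ge1$ will be fixed in Lemma 5.2. Until then, constants are independent of them. Note that $w(v)\ge e^{-|v|}$ and $|b(x)|^2\le C\mathcal E_x(b)$.

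**LEMMA 5.1.** *For $g\in\mathscr C_1$, $b\in H^1$ and $R\in L^2$,*

$$|\langle be^{i\phi},hg\rangle|\le C[h]\,\mathcal E_u(b)^{1/2}\Lambda^{-1/2}, \tag{21}$$

$$|\langle R,hg\rangle|\le C[h]\sup_z|\langle R,W(z)g\rangle|. \tag{22}$$

*Proof.* Let $p_1=|\Theta'(0)|$ and $p_2=|\Theta''|$, so that $s\Lambda\asymp1+p_1+p_2$. Consider $\int e^{i\Theta}$ over a subinterval of $[n,n+1]$. Van der Corput's estimates bound it by $Cp_2^{-1/2}$, and by $C/p_1$ if $p_1>2(|n|+1)p_2$. It is also at most $1$. In every case it is at most $C(1+|n|)^{1/2}(s\Lambda)^{-1/2}$.

The function $he^{-y^2/2+i\theta}$ and its derivative are bounded by $C[h]e^{-2|y|}$. Integrate by parts on each unit interval and sum. This shows that the integral of $hge^{-i\phi}$ over a half-line starting at $x$ and pointing away from $u$ is at most $C[h]\Lambda^{-1/2}e^{-|x-u|}$. A further integration by parts on each side of $u$ bounds the left side of (21) by

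$$C[h]\Lambda^{-1/2}\Big(|b(u)|+\int|b'(x)|e^{-|x-u|}dx\Big),$$

and (21) follows.

By the inversion formula for the short-time Fourier transform, (22) follows from $\int|\langle hg,W(z)g\rangle|\,dz\le C[h]$. For $z=(u',\xi')$, substitute $v=u'/s$ and $\nu=s(\xi'-qu')$. The integral becomes

$$\pi^{-1/2}\iint\Big|\int h(y)e^{-y^2/2-(y-v)^2/2}e^{-i\nu y}dy\Big|\,d\nu\,dv.$$

The $L^1$ norm of a Fourier transform is bounded by a constant times the $H^1$ norm of the function. Here that norm is at most $C[h]e^{-|v|}$. ∎

The next lemma replaces (14). The term $Z$ will stand for the other components of the residual.

**LEMMA 5.2.** *One can choose $\gamma$ and $K$ so that the following holds. Let $g\in\mathscr C_1$ be stationary and $(t,\infty)$-optimal for $R=be^{i\phi}+Z$, with $b\in H^1$ and $\alpha=\langle R,g\rangle\neq0$. Suppose that $|\langle Z,hg\rangle|\le\gamma|\alpha|[h]$ for all $h$. Then $\tilde b=b-\alpha ge^{-i\phi}$ satisfies, for every $x$,*

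$$\mathcal E_x(\tilde b)+\tfrac14w(u-x)|\alpha|^2\Lambda^2\le\mathcal E_x(b). \tag{23}$$

*Proof.* Let $R'=R-\alpha g$ and $F=\tilde be^{i\phi}=R'-Z$. By (5) and (22),

$$|\langle R',hg\rangle|+|\langle F,hg\rangle|\le C|\alpha|[h]. \tag{24}$$

Put $\omega(y)=w(u+sy-x)/w(u-x)$. Then $\omega(0)=1$ and $|\omega'|,|\omega''|\le\gamma\omega$. Hence $\omega\le e^{|y|/2}$ and $|\omega-1|\le\gamma|y|e^{|y|/2}$. Let $\mathcal A=L\omega L+K\omega$. Since $|L(be^{i\phi})|=|b'|$,

$$\frac{\mathcal E_x(b)-\mathcal E_x(\tilde b)}{w(u-x)}=|\alpha|^2\langle\mathcal Ag,g\rangle+2\operatorname{Re}\bar\alpha\langle F,\mathcal Ag\rangle. \tag{25}$$

By (20), $\mathcal Ag=(Q+h)g$, where

$$Q=\ell^2-i\beta/s+K,\qquad h=(\omega-1)Q+\omega(2\ell r+r^2-ir'/s)-i\omega'(\ell+r)/s.$$

The function $Q$ is a quadratic polynomial in $y$. From $1/s\le\Lambda$ and the bounds on $\omega$ and $\theta$,

$$[Q]\le C(\Lambda^2+K),\qquad[h]\le C(\gamma\Lambda^2+\gamma K+\Lambda).$$

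We estimate the terms of (25). First,

$$\langle Qg,g\rangle=\eta^2+|\beta|^2/2+K\ge\Lambda^2/2+K.$$

Next, Lemma 4.1 gives

$$\operatorname{Re}\bar\alpha\langle R',Qg\rangle=\operatorname{Re}(\beta^2)\;\bar\alpha\langle R',y^2g\rangle.$$

This vanishes if $s<1$. If $s=1$, then $\operatorname{Re}(\beta^2)\ge-1$, while $0\le\bar\alpha\langle R',y^2g\rangle\le C|\alpha|^2$ by (13) and (24). In both cases the expression is at least $-C|\alpha|^2$.

The remaining terms involve $\langle Z,Qg\rangle$, $\langle F,hg\rangle$ and $\langle hg,g\rangle$. Together they are at most $C|\alpha|^2(\gamma[Q]+[h])$ in modulus. Thus (25) is at least

$$|\alpha|^2\big(\Lambda^2/2+K-C(\gamma\Lambda^2+\gamma K+\Lambda)\big).$$

Choose $\gamma$ with $C\gamma\le1/8$, and then $K$ with $C\Lambda\le\Lambda^2/8+K/2$ for all $\Lambda$. ∎

From now on $\gamma$ and $K$ are fixed. The initial amplitudes satisfy $\sum_j\mathcal E_x(a_j)\le C_0e^{-\gamma d(x)}$ for some constant $C_0$. Call a decomposition $R=\sum_jb_je^{i\phi_j}$, with $b_j\in H^1$, *regular* if

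$$\sum_j\mathcal E_x(b_j)\le C_0e^{-\gamma d(x)}\qquad\text{for all }x.$$

Then $|b_j(x)|\le Ce^{-\gamma d(x)/2}$. Write $\eta_j,\Lambda_j$ for the mismatch with $\phi_j$. For a regular $R$, $g\in\mathscr C_1$ and $\Gamma$ large, (18) and (21) give two facts.

**(A)** If $|\langle R,g\rangle|\ge\Gamma^{-1/2}$, then $u\in\Omega$, and $\Lambda_j\le C|\langle R,g\rangle|^{-2}\le\Gamma^{3/2}$ for some $j$. Indeed, outside $\Omega$ the correlation is at most $Ce^{-c\Gamma}$.

**(B)** If $u\in\Omega$ and $|\eta_j|\le\Gamma^{3/2}$, then $|\eta_k|\ge c\Gamma^2$ for $k\ne j$. Hence $|\langle R-b_je^{i\phi_j},hg\rangle|\le C[h]/\Gamma$.

We can now bound the outcome of the ridge search. The Gaussian computation below is of the kind used in the ridge analysis of [3], but we need its dependence on the Lipschitz constant of the amplitudes.

**LEMMA 5.3.** *Let $R$ be regular, with $\|b_j'\|_\infty\le M$ for all $j$, where $M\ge1$, and with $H:=\max_j\|b_j\|_\infty\ge\varepsilon$. If $\Gamma$ is large enough in terms of $\varepsilon$ and $M$, then, whichever best Gabor atom is used,*

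$$\varrho(R)\ge c_1H^{3/2}M^{-1/2}.$$

*The constant $c_1$ is independent of $\varepsilon$ and $M$.*

*Proof.* Let $g$ satisfy the hypothesis of (B). We have $|b_j(u+sy)e^{-i\theta(y)}-b_j(u)|\le Ms|y|+Cs^3|y|^3$. So (19) and (B) give, for $n=0,1$,

$$\langle R,y^ng\rangle=b_j(u)e^{i\phi_j(u)}\,\overline{J_n}+\mathcal O(Ms^{3/2}+\Gamma^{-1}), \tag{26}$$

where $J_n=\pi^{-1/4}s^{1/2}\int y^ne^{-y^2/2+i\Theta(y)}dy$. These integrals satisfy

$$|J_0|=\sqrt2\,\pi^{1/4}|\beta|^{-1/2}e^{-\eta^2/(2|\beta|^2)},\qquad J_1=-(\eta/\beta)J_0. \tag{27}$$

*Position of the best Gabor atom.* A point $v$ at which some $|b_j|$ equals $H$ lies in $\Omega$. By (26), the Gabor atom of scale $\Gamma^{-1/2}$ centered at $(v,\phi_j'(v))$ has correlation at least $cH\Gamma^{-1/4}$. The same is then true of a best Gabor atom $g^*=g_{s,u,\xi,0}$.

By (A), $u\in\Omega$ and $\Lambda_j\le C\varepsilon^{-2}\Gamma^{1/2}$ for some $j$, which we now fix. Since $|\beta|^2=s^{-2}+\phi_j''(u)^2s^2$, we have $|\beta|\ge c\Gamma^{1/2}$ and $s\le C\varepsilon^{-2}\Gamma^{-1/2}$. The error in (26) is therefore $o(\Gamma^{-1/4})$ for fixed $\varepsilon$ and $M$, and

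$$\frac{|b_j(u)|}H\cdot\frac{\Gamma^{1/4}}{|\beta|^{1/2}}\cdot e^{-\eta^2/(2|\beta|^2)}\ge c.$$

Each factor is bounded above, so each is bounded below. With constants independent of $\varepsilon$ and $M$,

$$|b_j(u)|\ge cH,\qquad|\beta|\asymp1/s\asymp\Gamma^{1/2},\qquad|\eta|\le C|\beta|.$$

*Accuracy of its frequency.* The error in (26) is now $\mathcal O(M\Gamma^{-3/4})$. Hence

$$\frac{\langle R,yg^*\rangle}{\langle R,g^*\rangle}=-\frac\eta{\bar\beta}+\mathcal O(MH^{-1}\Gamma^{-1/2}).$$

The left side is real, because $\partial_\xi\Psi=0$ at $g^*$. Also $\operatorname{Im}(1/\bar\beta)=1/(s|\beta|^2)\asymp\Gamma^{-1/2}$. It follows that $|\eta|\le CM/H$.

*A good chirp with this center.* Take the chirp rate $\phi_j''(u)$ and the scale $\sigma=c_2H/M$. Since $H\le C$, a small constant $c_2$ ensures $\sigma\le1$ and $|\eta|\sigma\le1$. For this atom $\beta=i/\sigma$, so (26) and (27) give

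$$\varrho(R)\ge(cH-CM\sigma)\sigma^{1/2}-C/\Gamma.$$

This proves the lemma when $c_2$ is small and $\Gamma$ is large. ∎

*Proof of Theorem* 5.1. Assign each selected atom $g_k$, with center $(u_k,\xi_k)$, to an index $j(k)$ that minimizes $|\xi_k-\phi_j'(u_k)|$. Let $\Lambda^{(k)}$ be its mismatch with $\phi_{j(k)}$. Then $R_m=\sum_jb_{j,m}e^{i\phi_j}$, where

$$b_{j,m}=a_j-\sum_{k<m,\;j(k)=j}\alpha_kg_ke^{-i\phi_j}.$$

For $0<\varepsilon\le1$, let $m(\varepsilon)\le\infty$ be the first $m$ with $\max_j\|b_{j,m}\|_\infty<\varepsilon$. Put $\kappa=c_3\varepsilon^3$, where $c_3\le1$ is chosen below.

We claim that if $\Gamma$ is large in terms of $\varepsilon$, then for every finite $m\le m(\varepsilon)$ we have $|\alpha_k|\ge\kappa$ for all $k<m$, and

$$\sum_j\mathcal E_x(b_{j,m})+\frac14\sum_{k<m}w(u_k-x)|\alpha_k|^2(\Lambda^{(k)})^2\le C_0e^{-\gamma d(x)}. \tag{28}$$

This holds for $m=1$. Suppose that it holds for some $m<m(\varepsilon)$, so that $R_m$ is regular. By (20) and $1\le1/s_k\le\Lambda^{(k)}$,

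$$|(g_ke^{-i\phi_{j(k)}})'(x)|\le C\Lambda^{(k)}s_k^{-1/2}e^{-|x-u_k|}\le C(\Lambda^{(k)})^2w(u_k-x).$$

Since $|\alpha_k|\le|\alpha_k|^2/\kappa$, (28) gives $\|b_{j,m}'\|_\infty\le M:=C_1/\kappa$. Here $C_1\ge1$ is independent of $m$, $\varepsilon$ and $c_3$. Lemma 5.3 then yields

$$|\alpha_m|\ge\varrho(R_m)\ge c_1\varepsilon^{3/2}(\kappa/C_1)^{1/2}\ge\kappa,$$

provided that $c_3\le c_1^2/C_1$.

By (A) and (B), $Z=R_m-b_{j(m),m}e^{i\phi_{j(m)}}$ satisfies $|\langle Z,hg_m\rangle|\le C[h]/\Gamma\le\gamma|\alpha_m|[h]$. Lemma 5.2 now gives (28) for $m+1$. None of the conditions imposed on $\Gamma$ depends on $m$, so the claim is proved.

By (2), $m(\varepsilon)$ is finite. If $T\ge\Gamma\ge\log(2/\varepsilon)$, then

$$\|R_{m(\varepsilon)}\|^2\le C\int\min(\varepsilon^2,e^{-\gamma d(x)})\,dx\le C\varepsilon^2T. \tag{29}$$

Apply these facts to $\varepsilon=1,\frac12,\dots,2^{-n}$, with $\Gamma$ large in terms of $n$. Since $\|R_1\|^2\le CT$, we have $m(1)\le CT$. Each step between $m(2^{-i})$ and $m(2^{-i-1})$ removes energy at least $c\,2^{-6i}$, so by (29) there are at most $C2^{4i}T$ such steps. Thus $m(2^{-n})\le C2^{4n}T$.

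In the original units, (29) says that the residual at that step has norm at most $C2^{-n}$. Take the least $n\ge0$ for which this is at most the required accuracy. ∎

## 6. COMMENTS AND CONSEQUENCES

The following lower bounds hold for every selection rule, including the pure greedy one.

**PROPOSITION 6.1.** *Let $f_\lambda$ be as in* (17)*, with the $A_j$ not all zero, and let $\lambda$ be large. Suppose that a sequence* (1) *with $R_1=f_\lambda$ satisfies $\|R_{m+1}\|\le\|f_\lambda\|/2$.*

(a) *If its atoms lie in $\mathscr G$, then $m\ge c\lambda^{1/2}$.*

(b) *If its atoms lie in $\mathscr C$, and no $\psi_j'''$ vanishes on $I$, then $m\ge c\lambda^{1/3}$.*

*Proof.* By the Cauchy–Schwarz inequality and (2),

$$\tfrac12\|f_\lambda\|^2\le\Big|\sum_{k\le m}\alpha_k\langle g_k,f_\lambda\rangle\Big|\le\sqrt m\,\|f_\lambda\|\max_k|\langle f_\lambda,g_k\rangle|.$$

The separation of the frequencies gives $\|f_\lambda\|^2\to\sum_j\|A_j\|^2>0$.

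In case (a), van der Corput's second derivative estimate gives $\|\hat f_\lambda\|_\infty\le C\lambda^{-1/2}$. Hence $\rho(f_\lambda)^2\le C\lambda^{-1/2}$ by (10).

In case (b), the third derivative estimate gives $|\langle f_\lambda,g_{s,u,\xi,q}\rangle|\le C\lambda^{-1/3}s^{-1/2}$. The same quantity is trivially at most $Cs^{1/2}$, so its square is at most $C\lambda^{-1/3}$. ∎

Thus refined ridge pursuit with $S=\lambda^{-1/3}$ saves a factor of order at least $\lambda^{1/6}$ in the number of steps over Gabor matching pursuit. Under the hypothesis of (b), an exhaustive search of $\mathscr C$ can gain no more than a constant factor over it at fixed accuracy.

For a linear chirp the saving is larger, and no bound on the scale is needed. Let $f=A(x)e^{i\lambda x^2}$ with $0\ne A\in C^1_c$, and take $(u_0,\xi_0)=0$. The modulation shears the quadratic form $\Sigma$, so $\det\Sigma(f)$ does not depend on $\lambda$. By Theorem 4.1(b), stationary re-centered chirps halve the error in a number of steps that is bounded independently of $\lambda$. Gabor atoms still need $c\lambda^{1/2}$.

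Theorem 4.1 also applies to the pure greedy algorithm in $\mathscr C$, and gives it the exponent $1/2$ whenever $xf,f'\in L^2$. For comparison, the worst-case exponent for general dictionaries, on the convex hull of the dictionary, is about $0.182$ [8].

Small time shifts alone would not be enough in Theorem 2.1. Take translates of a compactly supported unit vector $\chi$, with supports more than $\delta$ apart. On their closed span,

$$\langle R,W(u,0)g\rangle=\langle R,g\rangle\langle\chi,W(u,0)\chi\rangle\qquad(|u|\le\delta).$$

Every atom in this span is therefore optimal under such shifts. The divergent sequence of [2] can be placed there, with $\mathscr D^*$ an orthonormal basis containing the translates.

## 7. CONCLUSION

The two explanations proposed in [2] play different roles. Convergence follows from the selection rule: optimality under a fixed disk of time-frequency shifts is enough, for arbitrary atoms and signals in $L^2(\mathbb R)$. Over the Gabor dictionary, the disk may shrink monotonically exactly as long as $\sum\delta_m/\sqrt m=\infty$. The rates use the structure of the dictionary as well. A stationary chirp leaves a residual orthogonal to its quadratic multiples, which keeps the residual regular enough for the Gabor search to remain a good guide.

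These results concern refined atoms, and we make no claim for ridge pursuit without the third part of the step. Theorem 5.1 also assumes a bound on the scale, separated frequencies and nonvanishing chirp rates. We do not know whether these restrictions can be removed, or whether (3) and stationarity alone give convergence for every $f\in L^2(\mathbb R)$.
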